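\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{tikz}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\cl}{cl}

\title{Dense 4-Connected Graphs Whose Stable Matching Polytopes\\ Are All Box-TDI Are Bipartite or Pyramidal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A preference system on a graph gives every vertex a strict ranking of its incident edges. Barbato and Lancini proved that the convex hull of its stable matchings is box-totally dual integral whenever the graph is bipartite. We ask which other graphs have this property under all preferences, and we give the complete answer for 4-connected graphs that contain a subgraph of average degree at least 300. Exactly one non-bipartite family qualifies: a bipartite graph with one extra vertex, joined to a 4-cycle of vertices of degree three. Under the same density assumption, bipartiteness is therefore necessary for 5-connected graphs. For 2-connected graphs, we prove that deciding whether a graph has the property is co-NP-hard.
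\end{abstract}

\section{Introduction}

Suppose that every vertex of a graph ranks its incident edges in a strict order. A matching is stable if no edge is preferred by both of its ends to what the matching gives them. Gale and Shapley~\cite{GS} showed that a stable matching always exists in a bipartite graph, and Abeledo and Isaak~\cite{AI} showed that no other graph guarantees one. The convex hull of the stable matchings is the \emph{stable matching polytope}. For bipartite graphs, Rothblum~\cite{Rothblum} described it by a short linear system. For general graphs, this system is only a half-integral relaxation~\cite{AR}, and linear optimization over the polytope is NP-hard~\cite{Feder}. Chen, Ding, Hu, and Zang~\cite{CDHZ} proved that the relaxation is integral exactly when a reduced graph, computed from the preferences, is bipartite. Recently, Xiao~\cite{Xiao} characterized the preferences for which it is integral on every subgraph, and proved that recognizing them is co-NP-complete.

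Our subject is a stronger integrality property. A rational linear system is \emph{totally dual integral} (TDI) if the dual program has an integer optimal solution for every integer objective with a finite optimum. It is \emph{box-TDI} if this remains true whatever rational lower and upper bounds are imposed on the variables, and a polyhedron is box-TDI if some box-TDI system describes it. For bipartite graphs, Kir\'aly and Pap~\cite{KP} proved that Rothblum's system is TDI, and Barbato and Lancini~\cite{BL} proved that the stable matching polytope is box-TDI. The latter authors remark that their theorem does not determine the class of graphs on which its conclusion holds. The cycles $C_3$ and $C_5$ belong to this class for trivial reasons, while a computation excludes $K_6$. For the ordinary matching polytope, the corresponding class was determined by Ding, Tan, and Zang~\cite{DTZ}.

\paragraph{Contributions.}
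Call a graph \emph{universally box-TDI} if its stable matching polytope is box-TDI for every choice of preferences, where the empty polytope counts as box-TDI. Call a graph \emph{dense} if it has a subgraph of average degree at least $300$; thus $150n$ edges on $n$ vertices suffice. Finally, call a graph $G$ \emph{pyramidal} if it has a vertex $t$ such that $G-t$ is bipartite and the neighbors of $t$ are the four vertices of a 4-cycle, each of degree three in $G-t$.

We prove that a dense 4-connected graph is universally box-TDI if and only if it is bipartite or pyramidal (Theorem~\ref{thm:main}). Hence the theorem of Barbato and Lancini extends to no dense 5-connected non-bipartite graph. The number five is best possible, since there are 4-connected pyramidal graphs with $n^2/4-O(n)$ edges. We also show that a similar description of all universally box-TDI graphs should not be expected: recognizing them is co-NP-hard, even among dense 2-connected graphs (Theorem~\ref{thm:hard}). The results of~\cite{CDHZ,Xiao} concern Rothblum's system for given preferences. Ours concern the convex hull, and only the graph is given.

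The proof identifies a subgraph, the twisted ladder, on which suitable preferences violate the criterion of Chervet, Grappe, and Robert~\cite{CGR}. To find it, we attach paths of prescribed parity to a highly connected bipartite subgraph, a method known from the study of odd cycles and odd minors~\cite{Thomassen,GGRSV}. A matroid argument shows that pyramidal graphs are the only non-bipartite case in which this fails.

\section{Preliminaries and notation}

\subsection*{Stable matchings}
Graphs are finite and simple, and \emph{disjoint} means vertex-disjoint. The two color classes of a bipartite graph are called black and white. A \emph{preference system} $(G,\mathcal O)$ is a graph $G$ with a strict total order $<_v$ on the set $\delta(v)$ of edges at each vertex $v$, where $e<_vf$ means that $v$ prefers $e$. An edge $e$ \emph{dominates} $f$ \emph{at} $v$ if $e\le_v f$, and $\varphi(f)$ is the set of edges that dominate $f$ at one of its ends. A matching is \emph{stable} if it meets $\varphi(f)$ for every edge $f$. We write $P_{G\mathcal O}$ for the convex hull of the incidence vectors of the stable matchings. The inequalities
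\begin{equation}\label{eq:valid}
x_e\ge0,\qquad x(\delta(v))\le1,\qquad x(\varphi(e))\ge1
\end{equation}
are valid for $P_{G\mathcal O}$. The following fact is classical~\cite{GI}.

\begin{proposition}\label{prp:opposite}
Any two stable matchings $M,M'$ cover the same vertices. If $e\in M\setminus M'$, then exactly one end of $e$ prefers its edge in $M'$ to $e$.
\end{proposition}
\begin{proof}
Each edge of $M\triangle M'$ is dominated by another edge of $M\triangle M'$, and each vertex of degree two in $M\triangle M'$ accounts for exactly one such domination. So there are at least as many vertices of degree two as edges. Hence $M\triangle M'$ consists of cycles, and each of its edges is dominated by another at exactly one end.
\end{proof}

\subsection*{Box-total dual integrality}
For a nonempty face $F$ of a polyhedron, $\lin(F)$ is the space spanned by the differences of points of $F$.

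\begin{theorem}[Chervet, Grappe, and Robert~\cite{CGR}]\label{thm:CGR}
A rational polyhedron is box-TDI if and only if, for each nonempty face $F$, some basis of $\lin(F)$ forms the columns of a totally unimodular matrix.
\end{theorem}

In particular, taking a face and appending zero coordinates both preserve box-TDIness.

\begin{theorem}[Barbato and Lancini~\cite{BL}]\label{thm:BL}
Every bipartite graph is universally box-TDI.
\end{theorem}

\subsection*{Connectivity and disjoint paths}
A graph with at least $2k$ vertices is \emph{$k$-linked} if any $k$ disjoint pairs of vertices can be joined by $k$ disjoint paths. Put $\varepsilon(G)=|E(G)|/|V(G)|$.

\begin{theorem}[{Mader, see~\cite[Theorem 1.4.3]{Diestel}}]\label{thm:Mader}
Let $k\ge1$. Every graph $G$ with $\varepsilon(G)\ge2k$ has a $(k+1)$-connected subgraph $H$ with $\varepsilon(H)>\varepsilon(G)-k$.
\end{theorem}

\begin{theorem}[Thomas and Wollan~\cite{TW}]\label{thm:TW}
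Every $2k$-connected graph $H$ with $\varepsilon(H)\ge5k$ is $k$-linked.
\end{theorem}

For $A\subseteq V(G)$, an \emph{$A$-path} is a path with at least one edge whose ends, and no other vertices, lie in $A$. We need a special case of the packing theorem for group-labelled graphs.

\begin{theorem}[Chudnovsky et al.~\cite{CGGGLS}]\label{thm:Apaths}
Let $A\subseteq V(G)$ and $\Sigma\subseteq E(G)$, and consider the $A$-paths with an odd number of edges in $\Sigma$. Either two of them are disjoint, or a set of at most two vertices meets all of them.
\end{theorem}

Given a graph $B$ and $A\subseteq V(B)$, call $I\subseteq V(B)$ \emph{independent} if $B$ has $|I|$ disjoint paths from $I$ to $A$, single vertices being allowed as paths. These sets form a matroid, called a strict gammoid~\cite{Oxley}. By Menger's theorem, the rank $r(S)$ is the least size of a vertex set meeting all paths from $S$ to $A$. We write $\cl(S)=\{w:r(S\cup\{w\})=r(S)\}$, and $N[w]$ for the set consisting of $w$ and its neighbors in $B$.

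\begin{theorem}[Rado, see~\cite{Oxley}]\label{thm:Rado}
Sets $S_1,\dots,S_k$ in a matroid have an independent system of distinct representatives if and only if, for every $j$, the union of any $j$ of them has rank at least $j$.
\end{theorem}

\section{Universally box-TDI graphs}
We first give a sufficient condition and an obstruction, both valid for all graphs. We then show that together they settle the dense 4-connected case, and finally use them to prove hardness in general.

\subsection{A sufficient condition}
Let $(G,\mathcal O)$ be a preference system that has a stable matching. An edge $e$ is \emph{idle} if it has an end $v$ such that every stable matching contains an edge $f<_ve$. All other edges are \emph{essential}. The next lemma is an analogue, for the convex hull, of the bipartiteness condition in~\cite{CDHZ}.

\begin{lemma}\label{lem:essential}
If the essential edges form a bipartite graph, then $P_{G\mathcal O}$ is box-TDI.
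\end{lemma}
\begin{proof}
Let $(G',\mathcal O')$ be the restriction to the essential edges. For each idle edge $e$, take an end $v$ as in the definition and consider the inequality
\[
x(\{f\in E(G')\cap\delta(v):f<_ve\})\le1,
\]
which is valid for $P_{G'\mathcal O'}$. A stable matching of $G$ contains no idle edge, is stable in $G'$, and makes all these inequalities tight. Conversely, a stable matching of $G'$ that makes them tight dominates every edge of $G$. Thus $P_{G\mathcal O}$ is a face of $P_{G'\mathcal O'}$ with zero coordinates appended, and Theorem~\ref{thm:BL} applies.
\end{proof}

A \emph{stable partner} of $v$ is a vertex matched to $v$ in some stable matching. Let $W$ be the set of vertices with at least two stable partners. For $v\in W$, let $\beta(v)$ be the best stable partner of $v$. Part (b) below is a version of the familiar relation between first and last choices in the roommates problem~\cite{GI}.

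\begin{lemma}\label{lem:W}
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every stable matching contains a perfect matching of $G[W]$.
\item Each $v\in W$ is the worst stable partner of $\beta(v)$. The map $\beta$ is a permutation of $W$, and the edges $v\beta(v)$ form disjoint cycles covering $W$.
\item An essential edge with an end outside $W$ belongs to every stable matching. Consequently, every cycle of essential edges lies in $G[W]$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Proposition~\ref{prp:opposite}, a vertex outside $W$ is either never matched or always matched to the same vertex, which is then outside $W$ as well. The vertices of $W$ are always matched. This gives (a).

Let $v\in W$ and $w=\beta(v)$. In a stable matching that avoids $vw$, the vertex $v$ has an edge worse than $vw$, so $w$ has a better one by Proposition~\ref{prp:opposite}. Hence $v$ is the worst stable partner of $w$, and $\beta$ is injective. As $w\in W$, its best and worst stable partners differ, so $\beta(w)\ne v$. This gives (b).

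Finally, let $e=vw$ with $v\notin W$. The assignment of $v$ is the same in all stable matchings; suppose it is not $e$. If $v$ prefers it to $e$, then $e$ is idle. Otherwise every stable matching dominates $e$ at $w$ by another edge, and $e$ is again idle. In particular, $v$ lies on at most one essential edge.
\end{proof}

Combining the two lemmas gives a condition on the graph alone.

\begin{corollary}\label{cor:cycles}
If $G$ is not universally box-TDI, then it has a family of disjoint cycles whose vertex set $W$ has even size and induces a non-bipartite graph.
\end{corollary}

Pyramidal graphs need an additional argument.

\begin{proposition}\label{prp:pyramid}
Every pyramidal graph is universally box-TDI.
\end{proposition}
\begin{proof}
Let $t$ be as in the definition, and let $a_1b_1a_2b_2$ be the 4-cycle on its neighbors. Fix preferences that admit a stable matching. We show that the essential edges form a bipartite graph, so that Lemma~\ref{lem:essential} applies. If $t\notin W$, this follows from Lemma~\ref{lem:W}(c).

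Let $t\in W$, and fix a 2-coloring of $G-t$. By Lemma~\ref{lem:W}(a), every stable partner of $t$ has the color that is in the majority in $W\setminus\{t\}$. By symmetry, we may assume that these partners are $a_1$ and $a_2$, with $\beta(a_1)=t$ and $\beta(t)=a_2$. Deleting $tb_1$ and $tb_2$ makes $G$ bipartite, so it suffices to prove that these two edges are idle.

Suppose that $tb$ is essential, where $b\in\{b_1,b_2\}$. It lies in no stable matching, so $b\in W$ by Lemma~\ref{lem:W}(c). Let $c$ be the worst stable partner of $b$. Then $\beta(c)=b$, whence $c\ne a_1$. Since $tb$ is not idle, $b$ prefers $t$ to $c$, and $t$ prefers $b$ to $a_1$. Therefore
\begin{equation}\label{eq:notboth}
\text{no stable matching contains both $bc$ and $ta_1$.}
\end{equation}
Take a stable matching $M$ containing $bc$. By~\eqref{eq:notboth} it contains $ta_2$. Thus $c\neq a_2$, and both $b$ and $a_2$ have their worst stable partners in $M$. It follows that $a_2$ is not a stable partner of $b$, as otherwise $M$ would not dominate $a_2b$.

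The neighbors of $b$ are $t,a_1,a_2,c$, so its only stable partners are $a_1$ and $c$. A stable matching containing $ta_1$ must then contain $bc$, contrary to~\eqref{eq:notboth}.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[bl/.style={circle,draw,fill=black,inner sep=1.7pt},
                    wh/.style={circle,draw,fill=white,inner sep=1.7pt}]
\draw (0,0) grid (4,1);
\draw (0,1) to[bend left=55] (4,1);
\node[bl,label=left:$u$] at (0,1) {};
\node[wh,label=above:$p_1$] at (1,1) {};
\node[bl,label=above:$p_2$] at (2,1) {};
\node[wh,label=above:$p_3$] at (3,1) {};
\node[bl,label=right:$v$] at (4,1) {};
\node[wh] at (0,0) {};
\node[bl,label=below:$q_1$] at (1,0) {};
\node[wh,label=below:$q_2$] at (2,0) {};
\node[bl,label=below:$q_3$] at (3,0) {};
\node[wh] at (4,0) {};
\begin{scope}[xshift=7cm]
\draw (0,0) rectangle (1.4,1.4);
\draw (-.5,-.5)--(1.9,1.9) (-.5,1.9)--(1.9,-.5);
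\node[bl,label=left:$a_1$] at (0,0) {};
\node[wh,label=left:$b_1$] at (0,1.4) {};
\node[bl,label=right:$a_2$] at (1.4,1.4) {};
\node[wh,label=right:$b_2$] at (1.4,0) {};
\node[wh,fill=gray,label=above:$t$] at (.7,.7) {};
\end{scope}
\end{tikzpicture}
\caption{The smallest twisted ladder, and the neighborhood of $t$ in a pyramidal graph.}
\label{fig}
\end{figure}

\subsection{An obstruction}
A \emph{ladder} with \emph{ends} $u,v$ consists of an even cycle $C$ through distinct vertices
\[
u,\ p_1,\ p_2,\ p_3,\ v,\ q_3,\ q_2,\ q_1
\]
in this order, together with three edges $p_iq_i$, its \emph{rungs}. We require that, in a 2-coloring of $C$, the vertices $u,v,q_1,p_2,q_3$ be black and $p_1,q_2,p_3$ be white. Adding the edge $uv$ gives a \emph{twisted ladder}; see Figure~\ref{fig}. The cycle may be long, but the rungs and $uv$ are single edges.

The hardness proof will need a version in which $uv$ is replaced by a path covered by cycles. As in earlier work on the roommates problem (compare~\cite{Feder,Xiao}), a cyclically ranked even cycle acts as a Boolean variable, and an edge between two such cycles acts as a clause.

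\begin{lemma}\label{lem:ladder}
Suppose that $G$ contains a ladder $L$ with ends $u,v$, a $u$--$v$ path $Q$ of odd length, and $k\ge0$ disjoint cycles $D_1,\dots,D_k$ that avoid $L$ and cover the interior vertices of $Q$. If $D=Q\cup D_1\cup\dots\cup D_k$ is bipartite, then $G$ is not universally box-TDI. In particular, no universally box-TDI graph contains a twisted ladder.
\end{lemma}
\begin{proof}
We may assume that every $D_i$ meets $Q$, so that $D$ is connected. Put $K=L\cup D$, and call the edges of $Q$ that lie on no $D_i$ \emph{links}. Orient the cycle $C$ of $L$ in the order displayed above, and orient each $D_i$ cyclically. Every vertex of $K$ ranks its outgoing edge first, then its rungs and links, then its incoming edge, and last the edges outside $K$. The other vertices rank their edges according to one common order of $E(G)$. The greedy matching $M^*$ of $G-V(K)$ for this order dominates all edges of $G-V(K)$.

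Consider the matchings $M\cup M^*$, where $M$ is a perfect matching of $L\cup D_1\cup\dots\cup D_k$. Each of them dominates all edges outside $K$, and dominates every oriented edge at its head. Call a vertex \emph{happy} if $M$ contains its outgoing edge. For a link $e$, the value $x(\varphi(e))$ is the number of happy ends of $e$. Hence the stable matchings of this form in which every link has exactly one happy end are the vertices of a face $F$ of $P_{G\mathcal O}$, obtained by making some of the inequalities~\eqref{eq:valid} tight.

The two perfect matchings of $D_i$ correspond to the two ways of making alternate vertices happy. The condition on the links therefore says that the happy vertices of $D$ form a color class of $D$. Since $Q$ has odd length, a perfect matching of $L$ extends to a matching satisfying this condition if and only if exactly one of $u,v$ is happy. The extension is unique, and depends only on whether $u$ is happy.

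It remains to describe the perfect matchings of $L$. The ends of the rungs cut $C$ into six paths, along each of which a perfect matching alternates. Give such a path the \emph{state} $1$ if the matching uses exactly its edges with a black tail, and the state $0$ if it uses exactly those with a white tail. Let $z_0,z_1,z_2,z_3$ be the states of the paths starting at $q_1,p_1,p_2,p_3$. Comparing the degree equations at $p_1$ and $q_1$ shows that the path starting at $q_2$ has state $z_1$. Likewise, the path starting at $q_3$ has state $z_2$. The degree equations then reduce to
\[
x_{p_1q_1}=z_1-z_0,\qquad x_{p_2q_2}=z_1-z_2,\qquad x_{p_3q_3}=z_3-z_2 .
\]
So the perfect matchings of $L$ correspond to the vectors $z\in\{0,1\}^4$ for which these three values are nonnegative. If a rung is unused, then all paths at its ends have the same state, and one of its ends is happy. Thus the rungs are always dominated.

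The vertex $u$ is happy exactly when $z_0=1$, and $v$ is happy exactly when $z_3=1$. Hence the vertices of $F$ are given by $z_0+z_3=1$, that is, by
\[
z\in\{(0,1,0,1),\ (0,1,1,1),\ (1,1,0,0),\ (0,0,0,1)\}.
\]
The four vectors $(z_0,z_1,z_2)$ are affinely independent, and $x$ is an affine function of $(z_0,z_1,z_2)$. Let $Z$ be the matrix of its linear part. The rows of $Z$ for the edges leaving $u,p_1,p_2$, and those for the rungs, are
\[
\begin{pmatrix}1&0&0\\0&-1&0\\0&0&1\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}-1&1&0\\0&1&-1\\-1&0&-1\end{pmatrix},
\]
with determinants $-1$ and $2$. The columns of $Z$ form a basis of $\lin(F)$, and a change of basis multiplies both determinants by the same nonzero number. So no basis is totally unimodular, and $P_{G\mathcal O}$ is not box-TDI by Theorem~\ref{thm:CGR}.
\end{proof}

\subsection{The dense 4-connected case}
A \emph{core} of $G$ is a subgraph that is bipartite, 20-connected, and 10-linked.

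\begin{lemma}\label{lem:core}
Every dense graph has a subgraph $H_0$ such that $H_0-T$ is a core for every set $T$ of at most three vertices.
\end{lemma}
\begin{proof}
Taking a maximum cut in a subgraph of average degree at least $300$ gives a bipartite subgraph with $\varepsilon\ge75$. By Theorem~\ref{thm:Mader} with $k=22$, it has a 23-connected subgraph $H_0$ with $\varepsilon(H_0)>53$. Then $H_0-T$ is 20-connected and $\varepsilon(H_0-T)>50$, so Theorem~\ref{thm:TW} applies.
\end{proof}

An \emph{ear} of a core $H$ is a $V(H)$-path in $G$; an edge of $H$ counts as an ear. An ear $R$ is \emph{balanced} if $H\cup R$ is bipartite, in which case the coloring of $H$ extends uniquely to $R$.

\begin{lemma}\label{lem:ears}
Let $R_1,R_2$ be disjoint ears of a core $H$ of $G$. Then $G$ contains a twisted ladder in each of the following cases:
\begin{enumerate}[label=\textup{(\alph*)}]
\item both ears are balanced, and an edge joins vertices $u\in R_1$ and $v\in R_2$ of the same color;
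\item both ears are unbalanced.
\end{enumerate}
\end{lemma}
\begin{proof}
As $H$ has minimum degree at least $20$, we can greedily choose four disjoint paths on four vertices in $H$ that avoid the ends of $R_1$ and $R_2$. Name three of them $p_i'p_iq_iq_i'$, for $i=1,2,3$. In case (b), name the fourth $u'uvv'$. By reversing paths, we may assume in both cases that $q_1,p_2,q_3$ have the color of $v$.

In case (a), consider the disjoint paths
\[
R_1,\ p_1p_1',\ p_2p_2',\ p_3p_3',\ R_2,\ q_3q_3',\ q_2q_2',\ q_1q_1'.
\]
Each meets $V(H)$ exactly in its two ends. Since $H$ is 10-linked, and hence 8-linked, they can be joined inside $H$ into a cycle that traverses them in this order. This cycle lies in the bipartite graph $H\cup R_1\cup R_2$. With the edges $p_iq_i$ and $uv$, it forms a twisted ladder.

In case (b), join in the same way the ten paths
\[
R_1,\ uu',\ R_2,\ p_1p_1',\ p_2p_2',\ p_3p_3',\ vv',\ q_3q_3',\ q_2q_2',\ q_1q_1'.
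\]
The resulting cycle consists of two unbalanced ears and two paths of $H$, so it is even. It has a 2-coloring that agrees with that of $H$ on the path containing $v$, and is opposite to it on the path containing $u$. As $uv\in E(H)$, the vertices $u$ and $v$ have the same color on the cycle, and we again obtain a twisted ladder.
\end{proof}

In the next three lemmas, $G$ is dense and 4-connected and contains no twisted ladder, and $H_0$ is given by Lemma~\ref{lem:core}.

\begin{lemma}\label{lem:two}
There is a set $T$ of at most two vertices such that $G-T$ is bipartite.
\end{lemma}
\begin{proof}
Extend the coloring of $H_0$ arbitrarily to $V(G)$, and let $\Sigma$ be the set of edges whose ends have the same color. An ear of $H_0$ is unbalanced exactly when it has an odd number of edges in $\Sigma$. By Lemma~\ref{lem:ears}(b) and Theorem~\ref{thm:Apaths}, a set $T$ of at most two vertices meets all unbalanced ears.

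Suppose that $G-T$ has an odd cycle $D$. Then $D$ has an odd number of edges in $\Sigma$. Since $G-T$ is 2-connected, it has two disjoint paths from $D$ to $V(H_0)\setminus T$, each meeting $D$ only in its first vertex. Together with a suitable one of the two arcs of $D$ between them, they form a path with both ends in $H_0$ and an odd number of edges in $\Sigma$. This path contains an unbalanced ear that avoids $T$, a contradiction.
\end{proof}

Let $T$ be any set of one, two, or three vertices such that $B=G-T$ is bipartite. Fix a 2-coloring of $B$. We use the core $H=H_0-T$ and the strict gammoid of $B$ with $A=V(H)$. The 4-connectivity of $G$ has two consequences:
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} Any $4-|T|$ vertices of $B$ are independent.
\item\label{R2} If $\emptyset\ne T'\subseteq T$, then the set of neighbors of $T'$ in $B$ has rank at least $4-|T\setminus T'|$.
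\end{enumerate}
Indeed, $B$ is $(4-|T|)$-connected, which gives \ref{R1}. For \ref{R2}, let $Y$ meet all paths of $B$ from these neighbors to $A$. Then $Y\cup(T\setminus T')$ separates $T'$ from $A\setminus Y$ in $G$, and $|A|>20$.

Independent sets produce ears as follows. Suppose that four independent vertices are joined in pairs by two disjoint paths whose interior vertices, if any, lie in $T$. Appending four disjoint paths to $A$, each stopped at its first vertex in $A$, extends these two paths to disjoint ears of $H$.

\begin{lemma}\label{lem:one}
There is a vertex $t$ such that $G-t$ is bipartite.
\end{lemma}
\begin{proof}
Suppose not, and take $T=\{t_1,t_2\}$ from Lemma~\ref{lem:two}. Consider the four sets of black neighbors and of white neighbors of $t_1$ and of $t_2$ in $B$. They are nonempty, since neither $G-t_2$ nor $G-t_1$ is bipartite. Independent distinct representatives would give disjoint unbalanced ears through $t_1$ and $t_2$, contrary to Lemma~\ref{lem:ears}(b). So Rado's condition fails. By \ref{R2}, it holds for any three of the sets and for all four. By \ref{R1}, two of the sets must then consist of the same single vertex $t_3$, which we may take to be black.

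Thus all neighbors of $t_1,t_2,t_3$ outside $\{t_1,t_2,t_3\}$ are white. Moreover, $t_1t_2$ is an edge, as otherwise $G-t_3$ would be bipartite. We now replace $T$ by the triangle $\{t_1,t_2,t_3\}$, and redefine $B$, $H$, and the matroid accordingly. Let $N_i$ be the set of neighbors of $t_i$ in $B$. By \ref{R2},
\[
r(N_i)\ge2,\qquad r(N_2\cup N_3)\ge3,\qquad r(N_1\cup N_2\cup N_3)\ge4 .
\]
If $r(N_2\cup N_3)\ge4$, then Theorem~\ref{thm:Rado} applies to $N_2,N_2,N_3,N_3$. It gives disjoint balanced ears through $t_2$ and $t_3$, on which both of these vertices are black. The edge $t_2t_3$ then contradicts Lemma~\ref{lem:ears}(a). Hence $r(N_2\cup N_3)=3$, and there is a vertex $v\in N_1\setminus\cl(N_2\cup N_3)$.

We claim that $v$ has a neighbor $v'$ in $B$ such that $\{v,v'\}$ is independent. Otherwise $r(N[v])=1$, so $v\notin A$ and a single vertex $y$ meets all paths from $N[v]$ to $A$. We have $y\ne v$, because deleting the first vertex of a path from $v$ to $A$ leaves such a path. So the component of $B-y$ containing $v$ avoids $A$. By 4-connectivity, it is adjacent to all of $y,t_1,t_2,t_3$, and hence contains a vertex $w\in N_2$. Then $r(\{v,w\})=1=r(\{w\})$, so $v\in\cl(N_2)$, a contradiction.

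The sets $\{v\},\{v'\},N_2,N_3$ now satisfy Rado's condition, since adding $v$ raises the rank of each of $N_2$, $N_3$, and $N_2\cup N_3$. Let $v,v',v_2,v_3$ be independent distinct representatives. The paths $v_2t_2t_1t_3v_3$ and $vv'$ extend to disjoint balanced ears, on which $t_1$ and $v$ are both white. The edge $t_1v$ contradicts Lemma~\ref{lem:ears}(a).
\end{proof}

\begin{lemma}\label{lem:pyramidal}
If $G$ is not bipartite, then it is pyramidal.
\end{lemma}
\begin{proof}
Take $T=\{t\}$ from Lemma~\ref{lem:one}. Then $B$ is 3-connected, and any three of its vertices are independent. The set $X$ of neighbors of $t$ contains both colors and has rank at least four. If $a,a'\in X$ are distinct vertices of one color and $b\in X$ has the other color, then
\begin{equation}\label{eq:span}
N[b]\subseteq\cl(\{a,a',b\}).
\end{equation}
Indeed, otherwise $\{a,a',b,b'\}$ is an independent set of size four for some neighbor $b'$ of $b$. The paths $ata'$ and $bb'$ extend to disjoint balanced ears, and the edge $tb$ contradicts Lemma~\ref{lem:ears}(a).

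Let $I\subseteq X$ be any independent set of size four that contains both colors. Such a set exists, as a pair of different colors can be augmented. For $d\in I$, put $S_d=\cl(I\setminus\{d\})$. For distinct $d,d'\in I$, submodularity gives $r(S_d\cap S_{d'})\le3+3-4=2$. Since any three vertices are independent,
\begin{equation}\label{eq:meet}
S_d\cap S_{d'}=I\setminus\{d,d'\}.
\end{equation}
If $I$ had three vertices $a_1,a_2,a_3$ of one color and a fourth vertex $b$, then~\eqref{eq:span} would give $N[b]\subseteq S_{a_1}\cap S_{a_2}$. This is impossible, as $|N[b]|\ge4$. So $I$ consists of two black vertices $a_1,a_2$ and two white vertices $b_1,b_2$.

Put $S=S_{b_2}$. By~\eqref{eq:span}, we have $N[b_1]\subseteq S$, $N[a_1]\subseteq S_{a_2}$, and $N[a_2]\subseteq S_{a_1}$. Hence~\eqref{eq:meet} yields
\begin{equation}\label{eq:ai}
N[a_i]\cap S\subseteq\{a_i,b_1\}\qquad(i=1,2).
\end{equation}
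Let $Y$ be a set of three vertices meeting all paths from $S$ to $A$. The vertices all of whose paths to $A$ meet $Y$ form a set of rank three containing the closed set $S$, so this set is $S$. Thus $Y\subseteq S$, and $N[w]\subseteq S$ for every $w\in S\setminus Y$. By~\eqref{eq:ai}, it follows that $a_1,a_2\in Y$.

Next, $b_1\notin A$, because $r(N[b_1])\le3$ while each vertex of $A$ has at least 20 neighbors in $A$. Take a path from $b_1$ to $A$ that avoids $a_1$ and $a_2$. Its second vertex is in $S$, so the path meets $Y$ after leaving $b_1$. Hence $Y=\{a_1,a_2,y\}$ with $y\ne b_1$.

By~\eqref{eq:ai}, the vertices of $S\setminus\{a_1,a_2,b_1,y\}$ have all their neighbors in $S\setminus\{a_1,a_2\}$. If there were any such vertices, $\{b_1,y\}$ would separate them from $a_1$ in the 3-connected graph $B$. Therefore $S=\{a_1,a_2,b_1,y\}$, and the neighbors of $b_1$ in $B$ are exactly $a_1,a_2,y$. By symmetry, $I$ induces a 4-cycle whose vertices have degree three in $B$.

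It remains to show that $X=I$. Suppose that $c\in X\setminus I$. Augmenting $\{c\}$ from $I$ gives an independent set of size four, which by symmetry is $\{c,a_1,b_1,b_2\}$. It contains both colors, so it also induces a 4-cycle. Then $c$ is adjacent to $b_1$ and $b_2$, and hence $c\in S_{b_2}\cap S_{b_1}=\{a_1,a_2\}$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
Let $G$ be a 4-connected graph that has a subgraph of average degree at least $300$. The following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $P_{G\mathcal O}$ is box-TDI for every preference system $(G,\mathcal O)$;
\item $G$ has no twisted ladder as a subgraph;
\item $G$ is bipartite or pyramidal.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:ladder} shows that (i) implies (ii), and Lemma~\ref{lem:pyramidal} that (ii) implies (iii). Theorem~\ref{thm:BL} and Proposition~\ref{prp:pyramid} show that (iii) implies (i).
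\end{proof}

\begin{corollary}\label{cor:five}
A dense 5-connected graph is universally box-TDI if and only if it is bipartite. In contrast, for every $p\ge4$ there is a 4-connected non-bipartite universally box-TDI graph with $2p+5$ vertices and $p^2+12$ edges.
\end{corollary}
\begin{proof}
A pyramidal graph has a vertex of degree four, so it is not 5-connected. For the second statement, join a 4-cycle to $K_{p,p}$ by four disjoint edges so that the graph remains bipartite, and add a vertex adjacent to the whole 4-cycle. The result is pyramidal. Each of the five new vertices has four paths to $K_{p,p}$ that share only their first vertex, so the graph is 4-connected.
\end{proof}

\subsection{The general case}
At low connectivity, the cycles in Lemma~\ref{lem:ladder} can be made to compete for vertices. Our reduction is modelled on the problem of finding a directed path and an undirected path disjoint from it, which Bang-Jensen and Kriesell~\cite{BK} proved NP-complete.

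\begin{theorem}\label{thm:hard}
Given a graph $G$, it is co-NP-hard to decide whether $P_{G\mathcal O}$ is box-TDI for all preferences $\mathcal O$, even if $G$ is dense and 2-connected.
\end{theorem}
\begin{proof}
Take a 3-SAT formula with $n\ge1$ variables and $m\ge1$ clauses. Form a digraph with vertices $u,c_0,\dots,c_m$ and one vertex for each occurrence of a literal. Its arcs are $(u,c_0)$ and, for each occurrence $o$ in the $j$th clause, $(c_{j-1},o)$ and $(o,c_j)$. Replace each arc $(h,h')$ by an edge $hp$ and a 4-cycle $pqh'q'$, where $p,q,q'$ are new vertices. We call this 4-cycle the \emph{square} of the arc, and $p$ its \emph{entry}.

Add vertices $d_0,\dots,d_n$ and $g$. For each of the two literals of the $i$th variable, add a path from $d_{i-1}$ to $d_i$ whose interior vertices are the occurrences of that literal. Add the edges $gd_0$ and $gd_n$. Subdivide these two edges and all edges of the literal paths once, and let $\Gamma$ be the 2-connected graph that they form. Finally, add a vertex $v$ and the edges $c_mg$ and $gv$.

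The resulting graph $B$ is bipartite, with $u$, $g$, the $d_i$, and the occurrences on one side, and with $v$ and the $c_j$ on the other. The vertices $u$ and $v$ have degree one in $B$. Let $G=B\cup K$, where $K$ is a copy of $K_{300,300}$ that meets $B$ exactly in $u$ and $v$ and has them on the same side. Then $G$ is dense. It is 2-connected, since every vertex of $B$ lies on a $u$--$v$ path in $B$. We show that the formula is satisfiable if and only if $G$ is not universally box-TDI.

Given a satisfying assignment, choose a true occurrence $o_j$ in each clause. The directed path $u,c_0,o_1,c_1,\dots,o_m,c_m$, followed by $g,v$, yields a $u$--$v$ path $Q$ in $B$, which has odd length. The squares of its arcs are disjoint and cover all interior vertices of $Q$ except $g$. The paths of the false literals, together with the subdivided edges $gd_0$ and $gd_n$, form a cycle through $g$ that avoids these squares. As $K$ contains a ladder with ends $u,v$, Lemma~\ref{lem:ladder} shows that $G$ is not universally box-TDI.

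Conversely, suppose that $G$ is not universally box-TDI. Let $\mathcal C$ be a family of cycles with vertex set $W$ as in Corollary~\ref{cor:cycles}. A cycle of $G$ lies in $K$, or lies in $B-\{u,v\}$, or consists of a $u$--$v$ path in $K$ and one in $B$. The odd cycles are exactly those of the last kind. They all contain $u$, and $|W|$ is even, so $\mathcal C$ has no odd cycle. On the other hand, $G[W]$ is not bipartite, so $B$ has a $u$--$v$ path $Q$ with all its vertices in $W$.

Call an arc \emph{active} if its square belongs to $\mathcal C$. Let $S$ consist of $u$ and the vertices of the squares of all arcs that lie on directed paths of active arcs starting at $u$. We claim that the only possible edge of $B$ from $S$ to $W\setminus S$ is $c_mg$. Let $hw$ be such an edge, with $h\in S$. The vertices $p,q,q'$ of a square in $S$ have all their neighbors in $S$. So $h$ is $u$ or the head of an arc whose square is in $S$. In both cases, the cycle of $\mathcal C$ through $w$ avoids $h$, and therefore $w$ has degree at least three. Unless $hw=c_mg$, this makes $w$ the entry of an arc leaving $h$. But then the cycle through $w$ is the square of this arc, and $w\in S$. This proves the claim.

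The path $Q$ leaves $S$, so $c_m\in S$ and $g\in W$. Hence there is a directed path of active arcs from $u$ to $c_m$. It contains every $c_j$ and an occurrence $o_j$ from every clause, and all these vertices lie on squares in $\mathcal C$. The cycle of $\mathcal C$ through $g$ avoids them, as well as $u$ and $v$. Every arc has an end among the $c_j$, so this cycle cannot pass through the gadget of an arc, and it lies in $\Gamma$. It thus contains exactly one of the two literal paths of each variable. Make these literals false. Then every $o_j$ is true, and the formula is satisfied.
\end{proof}

\section{Concluding remarks}
Among dense 4-connected graphs, the theorem of Barbato and Lancini extends to the pyramidal graphs and no further. Neither hypothesis of Theorem~\ref{thm:main} can be omitted from this classification.

For density, consider the 4-connected graph $K_5$. By Proposition~\ref{prp:opposite}, its stable matchings are perfect matchings of a single $K_4$. There are at most three of them and they are edge-disjoint, so their differences give totally unimodular bases for all faces. Thus $K_5$ is universally box-TDI.

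For connectivity, join a triangle $t_1t_2t_3$ to $K_{300,300}$ by three disjoint edges, with $t_1,t_2$ attached to one side and $t_3$ to the other. This graph is dense and 3-connected, it is not pyramidal, and its odd cycles are the cycles through $t_1t_2$. Suppose that $t_1,t_2\in W$ for some preferences. As $|W|$ is even, no cycle of Lemma~\ref{lem:W}(b) uses $t_1t_2$, so we may assume that $\beta(t_1)=t_3$ and $\beta(t_3)=t_2$. Counting colors in $W$ shows that $t_1t_2$ is in no stable matching. A stable matching containing $t_2t_3$ therefore gives both $t_1$ and $t_2$ their worst stable partners, so $t_1t_2$ is idle. By Lemmas~\ref{lem:essential} and~\ref{lem:W}(c), the graph is universally box-TDI.

We have not tried to optimize the constant $300$, and we do not know whether every 5-connected universally box-TDI graph is bipartite. The complexity of the recognition problem for 3-connected graphs also remains open.

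\end{document}
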